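# Ranking with Outliers in Linear Time: A Short Proof via Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of ranking the vertices of a tournament when some of them may be discarded. Suppose that deleting $x^*$ vertices and $y^*$ edges makes the tournament acyclic. Given these targets, the randomized algorithm of Im and Montazer Qaem finds, with constant probability and in almost linear time, a solution that deletes $O(y^*)$ edges. It deletes $O(x^*)$ vertices if $x^*\le\sqrt n$, and $O(x^*\log n)$ vertices otherwise. We give a short proof of a stronger statement: for all feasible targets, a single algorithm deletes at most $80x^*$ vertices and $80y^*$ edges with probability at least $1/2$. Its time and memory are linear in the input size, and it can be run in $O(\log n)$ massively parallel rounds. The bounds on the deleted vertices, the deleted edges and the sampling cost all come from one elementary lemma.

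**Keywords:** Rank aggregation · outliers · tournaments · random sampling · distributed algorithms.

## 1 Introduction

The outcomes of all pairwise comparisons among $n$ objects form a tournament, a directed graph with exactly one edge between every two vertices. A ranking that agrees with every comparison exists only if there is no *bad triangle*, that is, no directed cycle of length three. There are two ways to dispose of a bad triangle: overrule one of its comparisons, or discard one of its objects. Im and Montazer Qaem [8] introduced a problem that gives each option its own budget.

**Feedback Arc Set in Tournaments with Outliers (FASTO).** An instance consists of a tournament $G=(V,E)$ and integer targets $x^*\ge 1$ and $y^*\ge 0$. A *solution* consists of a set $V'\subseteq V$ of outliers and a set $E'$ of edges of $G-V'$ such that $G-V'-E'$ is acyclic. It is *$(\alpha,\beta)$-approximate* if $|V'|\le\alpha x^*$ and $|E'|\le\beta y^*$. The targets are *feasible* if a $(1,1)$-approximate solution exists. As in [8], approximation guarantees are required only for feasible targets.

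### 1.1 The Earlier Approach and Its Bottleneck

Let $N=\Theta(n^2)$ be the input size. The main theorem of [8] gives an algorithm with $\tilde O(N)$ time and memory. With probability at least $1/2-1/n$, its output is $(O(1),O(1))$-approximate if $x^*\le\sqrt n$ and $(O(\log n),O(1))$-approximate otherwise. The algorithm also runs in $O(\log n)$ rounds on machines with $\tilde\Omega(n)$ memory each.

The proof for $x^*\le\sqrt n$ first partitions the vertices by a sample of pivots, sparse enough to miss all the true outliers with constant probability. It then selects outliers by a primal-dual method, for a linear program that has a constraint for each bad triangle inside a group. Finally, it orders each group by the KWIK-SORT algorithm of Ailon, Charikar and Newman [2]. The groups are shown to have size $\tilde O(x^*)$, so the linear program has $\tilde O(nx^{*2})$ triangle constraints. This is the source of the threshold $\sqrt n$. Larger targets need a separate argument, which is omitted from [8].

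### 1.2 Our Results and Contributions

The following theorem contains both cases of [8, Theorem 1], as well as its parallel claim.

**Theorem 1.** *There is a randomized algorithm for* FASTO *with $O(N)$ worst-case running time and memory that, for all feasible targets, outputs an $(80,80)$-approximate solution with probability at least $1/2$. For every fixed $\delta\in(0,1]$, it can be implemented in $O(\log n)$ massively parallel rounds, with $O(n^\delta)$ words per machine and $O(N)$ words in total.*

In particular, constant factors are achievable in linear time when $x^*>\sqrt n$. This answers the second question in [8, Section 4].

**Partitioning and Discarding at the Same Time.** We split groups by random pivots and, in the same phase, discard random bad triangles that lie inside groups. The two sampling rates have a fixed ratio, and both double from one phase to the next. It does no harm if a true outlier becomes a pivot, and the bad triangles are never listed.

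**One Lemma for the Analysis.** Informally, a vertex that lies in many bad triangles is soon discarded, and two vertices that many pivots would separate are soon separated. Both statements are instances of Lemma 2, and the guarantees then follow by counting triples. We need no linear program, no bound on group sizes, no concentration inequality, and no approximation guarantee for KWIK-SORT. The only results we import are parallel sorting and prefix computation, for the distributed implementation.

### 1.3 Other Related Work

Charging a backward edge to the bad triangle that it forms with a pivot is the idea of Ailon et al. [2]. Sampling many pivots at once, and valuing an outlier at $y^*/x^*$ edges, both appear in [8]. That paper builds on Aboud's primal-dual algorithm for correlation clustering with penalties [1]. Devvrit, Krishnaswamy and Rajaraman [4] also give a bicriteria approximation for correlation clustering with outliers. When $y^*=0$, FASTO is the feedback vertex set problem in tournaments. There, repeatedly deleting a whole bad triangle is the folklore 3-approximation, and Lokshtanov et al. [10] use random pivots to obtain a 2-approximation.

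The work closest to our sampling scheme is the parallel set cover algorithm of Dhulipala, Dinitz, Łącki and Mitrović [5]. It samples uncovered elements with geometrically increasing probabilities and takes every set that contains a sampled element. Our Step 2 is essentially this rule with bad triangles as elements. Our Lemma 2 is a coarser version of their analysis of the "set sampling process", with the constant $3$ in place of $1+O(\epsilon)$, and we prove it in full. What we add is to run this process on the same schedule as the pivots, so that one quantity controls both costs while the pivots keep the sampling cheap.

### 1.4 Notation and Organization

We write $u\prec v$ for $(u,v)\in E$; this relation need not be transitive. An edge $(u,v)$ is *backward* in an ordering that places $v$ before $u$. A *triple* is a set of three vertices. A vertex $s$ is *between* $u$ and $v$ if $u\prec s\prec v$ or $v\prec s\prec u$. In a bad triangle, each vertex is between the other two. Any other triple is transitive, and its middle vertex is between the other two.

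We assume that $V=\{1,\dots,n\}$ with $n\ge3$. We also assume $x^*\le n$ and $y^*\le n^2$, since lowering larger targets to these values preserves feasibility. A word has $O(\log n)$ bits, and drawing a uniform integer from a range of polynomial size takes constant time.

Section 2 presents the algorithm and proves Theorem 1. Section 3 concludes.

## 2 When the Target Number of Outliers Is Arbitrary

Set
$$y=\max\{x^*,y^*\},\qquad r=x^*/y\le 1,\qquad L=\lceil 2\log_2 n\rceil,\qquad p_j=2^{\,j-L}\quad(0\le j\le L).$$
Thus $p_0\le 1/n^2$ and $p_L=1$.

The algorithm maintains a set $U$ of outliers and an ordered partition of $V\setminus U$ into *groups*. Initially $U=\emptyset$ and $V$ is the only group. In each *phase* $j=0,\dots,L$, it applies the first two steps below to every group. The third step is run once, at the end.

- **Step 1: Partitioning.** Sample pivots at rate $p_j$ and compare the group with them.
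- **Step 2: Identifying Outliers.** Sample triples at rate $rp_j$ and discard those that are bad triangles. Split the rest of the group according to Step 1.
- **Step 3: Final Ordering.** Read the solution off the final order of the groups.

### 2.1 Step 1: Partitioning via Signatures

Let $B$ be a group at the start of phase $j$. Make each vertex of $B$ a *pivot* independently with probability $p_j$, and list the pivots as $s_1,\dots,s_h$ by increasing vertex number. The *signature* of $v\in B$ is the string $(\sigma(v,s_1),\dots,\sigma(v,s_h))$, where
$$\sigma(v,s)=\begin{cases}-1&\text{if } v\prec s,\\ \phantom{-}0&\text{if } v=s,\\ +1&\text{if } s\prec v.\end{cases}$$
No other vertex of $B$ has the same signature as a pivot.

### 2.2 Step 2: Identifying Outliers

Put $\mu_B=rp_j\binom{|B|}{3}$ and $k_B=\lceil\mu_B\rceil$. Perform $k_B$ independent *trials*; there are none if $|B|<3$. With probability $\mu_B/k_B$ a trial draws a uniformly random triple of $B$, and otherwise it does nothing. Consequently,
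$$\text{each trial draws any given triple of } B \text{ with probability } rp_j/k_B. \tag{1}$$

After all the trials, move the vertices of every bad triangle that was drawn into $U$. Replace $B$ by the classes of its remaining vertices that have equal signatures, in lexicographic order of the signatures. A pivot that has just been discarded still counts in the signatures.

Since $p_L=1$, all groups are singletons after the last phase, so they order $V\setminus U$. Let $F$ be the set of backward edges of this ordering. If $y^*\ge x^*$, Step 3 outputs $(U,F)$. Otherwise it outputs $(U',\emptyset)$, where $U'$ consists of $U$ and the tail of each edge of $F$. In both cases no backward edge remains, so the output is a solution.

### 2.3 Analysis: Approximation Guarantees, Memory Usage, and Running Time

Let $\mathcal H_j$ be the history of the algorithm before phase $j$.

**Lemma 2 (Doubling).** *Let $0<\rho\le1$, and let $n^2\ge d_0\ge d_1\ge\dots\ge d_L\ge0$ be random variables such that $d_j$ is determined by $\mathcal H_j$. Suppose that*
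$$\Pr[d_{j+1}>0\mid\mathcal H_j]\le e^{-\rho p_jd_j}\qquad\text{for all } j<L.$$
*Then $\mathbb E\sum_{j=0}^L p_jd_j\le 3/\rho$.*

*Proof.* Put $\lambda_j=\rho p_jd_j$. For $j<L$, let $A_j$ be the event that $d_j>0$ and $d_{j+1}=0$. We have $\Pr[A_j\mid\mathcal H_j]\ge1-e^{-\lambda_j}$, by hypothesis if $d_j>0$ and trivially otherwise. Also $\lambda_{j+1}\le2\lambda_j$, and $\lambda_{j+1}=0$ unless $d_{j+1}>0$. Using $\lambda\le e^\lambda-1$, we obtain
$$\mathbb E[\lambda_{j+1}\mid\mathcal H_j]\le2\lambda_je^{-\lambda_j}\le2(1-e^{-\lambda_j})\le2\Pr[A_j\mid\mathcal H_j].$$
The events $A_j$ are disjoint and $\lambda_0\le1$, so $\mathbb E\sum_j\lambda_j\le1+2=3$. ∎

Call a triple *live* in phase $j$ if it lies inside one group at the start of that phase. The family of live triples only shrinks. We follow two kinds of counts:

- For a vertex $v$, let $t_j(v)$ be the number of live bad triangles containing $v$.
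- For an edge $e=(u,v)$, let $b_j(e)$ be the number of live triples $\{u,s,v\}$ in which $s$ is between $u$ and $v$.

**Corollary 3.** *For every vertex $v$ and every edge $e$,*
$$\mathbb E\sum_jp_jt_j(v)\le 3/r\qquad\text{and}\qquad\mathbb E\sum_jp_jb_j(e)\le3.$$

*Proof.* Both counts are nonincreasing, at most $n^2$, and determined by $\mathcal H_j$. The remaining hypothesis of Lemma 2 is trivial when the count is zero, so condition on a history $\mathcal H_j$ in which it is positive.

Let $B$ be the group of $v$. If one of the $t_j(v)$ triangles is drawn, then $v$ is discarded and $t_{j+1}(v)=0$. By (1), none is drawn with probability $(1-rp_jt_j(v)/k_B)^{k_B}\le e^{-rp_jt_j(v)}$. Apply Lemma 2 with $\rho=r$.

If one of the $b_j(e)$ vertices $s$ becomes a pivot, then the ends of $e$ get different signatures and $b_{j+1}(e)=0$. None becomes a pivot with probability $(1-p_j)^{b_j(e)}\le e^{-p_jb_j(e)}$. Apply Lemma 2 with $\rho=1$. ∎

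Let $M$ be the sum of $\mu_B$ over all phases and all their groups. It measures the cost of sampling triples.

**Lemma 4.** *For feasible targets, $\mathbb E|U|\le18x^*$, $\ \mathbb E|F|\le18y$, and $\mathbb E M\le\frac32n^2$.*

*Proof.* Let $T_j$ be the number of live bad triangles in phase $j$, and put $W=\mathbb E\sum_jp_jT_j$. Fix a solution $(V^*,E^*)$ with $|V^*|\le x^*$ and $|E^*|\le y^*$. Every bad triangle contains a vertex of $V^*$ or an edge of $E^*$. In the latter case, its third vertex is between the ends of that edge. Hence
$$T_j\le\sum_{v\in V^*}t_j(v)+\sum_{e\in E^*}b_j(e),$$
and Corollary 3 gives $W\le3x^*/r+3y^*\le6y$.

*Outliers.* By (1), given $\mathcal H_j$, the expected number of trials of phase $j$ that draw a bad triangle is $rp_jT_j$. Each adds at most three vertices to $U$. Therefore $\mathbb E|U|\le3rW\le18x^*$.

*Backward edges.* Let $(u,v)\in F$, and consider the phase in which $u$ and $v$ were separated. The first pivot $s$ at which their signatures differ satisfies $\sigma(v,s)<\sigma(u,s)$. Since $u\prec v$, this inequality fails for $s=u$ and for $s=v$. Thus $v\prec s\prec u$, and $\{u,v,s\}$ is a live bad triangle.

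Charge $(u,v)$ to the pair consisting of this triangle and its pivot $s$. The pair determines the edge. Given $\mathcal H_j$, the expected number of pairs of a live bad triangle and a pivot in it is $3p_jT_j$. Therefore $\mathbb E|F|\le3W\le18y$.

*Sampling cost.* Every triple, bad or not, has a vertex between the other two. So phase $j$ has at most $\sum_{e\in E}b_j(e)$ live triples, each contributing $rp_j\le p_j$ to $M$. By Corollary 3,
$$\mathbb EM\le\sum_{e\in E}\mathbb E\sum_jp_jb_j(e)\le3\binom n2\le\tfrac32n^2.\qquad∎$$

*Proof of Theorem 1 (single machine).* Put $Z=|U|/x^*+|F|/y$. If $y^*\ge x^*$, then $y=y^*$ and the output is $(Z,Z)$-approximate. Otherwise $y=x^*$, so $|U'|\le|U|+|F|=Zx^*$ and the output is $(Z,0)$-approximate. By Lemma 4 and Markov's inequality,
$$\Pr[Z>80]+\Pr[M>30n^2]\le\frac{36}{80}+\frac1{20}=\frac12.$$

To obtain worst-case resource bounds, add a cutoff. At the start of each phase, add its values $\mu_B$ to a running total. If the total exceeds $30n^2$, stop and return $(V,\emptyset)$. This affects only runs with $M>30n^2$, so the output is $(80,80)$-approximate with probability at least $1/2$.

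With the cutoff there are at most $30n^2+n(L+1)$ trials, and each takes constant time using the adjacency matrix. For a group $B$ with $h$ pivots, choosing the pivots and computing and radix-sorting the signatures takes $O((h+1)|B|)$ time. A pivot is discarded or becomes a singleton, so each vertex is a pivot of a non-singleton group at most once. All the splitting therefore takes $O(n^2+nL)$ time. Step 3 is one scan of the edges. The total time, and hence the memory, is $O(n^2)=O(N)$. ∎

*Remark.* The case $x^*=0$, set aside in [8], needs no new argument. Take $r=0$, so that there are no trials, and output $(\emptyset,F)$. Then $V^*=\emptyset$, and the proof of Lemma 4 gives $W\le3y^*$ and $\mathbb E|F|\le9y^*$.

### 2.4 Extension to the Distributed Setting

We use the massively parallel model of [3], as does [8]. The edges are initially spread over the machines, which have $\Theta(n^\delta)$ words each and $\Theta(N)$ words in total. In one round, a machine computes locally and sends and receives $O(n^\delta)$ words.

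Consider records of total size $O(N)$, of which each machine can hold $n^{\Omega(1)}$. Two standard operations on such records take $O(1)$ rounds deterministically:

- comparison sorting (Goodrich [6]; see also [7, Section 3.1]);
- computing all prefix sums, or all prefixes under another associative operation on $O(1)$-word values, along a tree of fan-out $n^{\Omega(1)}$ [7, Section 2.1].

They allow us to answer $O(N)$ exact or predecessor *look-ups* in a table of size $O(N)$ in $O(1)$ rounds. To do so, sort the queries together with the table entries by key, and use a prefix computation to copy each entry to the queries that follow it.

*Proof of Theorem 1 (distributed setting).* There are $L+1=O(\log n)$ phases, and we implement each in $O(1)$ rounds. Every vertex outside $U$ stores the index of its group in the current order.

*Trials.* Sort the vertices by group index, so that each group occupies an interval of an array. Compute the group sizes and the values $\mu_B$ and $k_B$, and test the cutoff. If the algorithm continues, there are $O(N)$ trials, which we number using the prefix sums of the $k_B$ and spread evenly over the machines. Each trial looks up its group's interval, makes its random choices, and looks up the three vertices and the three edges of its triple. Each vertex then looks itself up among the vertices of the bad triangles drawn, and so learns whether it is discarded.

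*Splitting.* Each vertex present at the start of the phase tosses its pivot coin. For every vertex $v$ that is not discarded, form a string of length $n+1$. It starts with the group index of $v$. For $s=1,\dots,n$ it then has the symbol $\sigma(v,s)$ if $s$ is a pivot of that group, and $0$ otherwise. Each symbol takes $O(1)$ look-ups. The new groups are exactly the classes of equal strings, in lexicographic order.

A string may be too long for one machine, so we shorten the strings by the renaming technique of Karp, Miller and Rosenberg [9]. Cut them into pieces of length $\ell=\lceil n^{\delta/2}\rceil$, padding with zeros. The pieces have total size $O(N)$, and a machine can hold $\Omega(n^{\delta/2})$ of them. Sort the pieces and replace each by its rank among the distinct pieces, found by comparing neighbors and taking prefix sums. This preserves equality and order of the strings, and it reduces their common length from $m$ to $\lceil m/\ell\rceil$. After $O(1/\delta)$ repetitions each string is a single number, which is the new group index.

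Finally, Step 3 takes $O(1)$ look-ups per edge and per vertex. The output has the same distribution as on a single machine, so the same guarantee holds. ∎

## 3 Conclusions

Sampling pivots and triples on one doubling schedule gives a constant bicriteria approximation for FASTO, for all feasible targets, in linear time or in $O(\log n)$ parallel rounds. We have not optimized the constant $80$ or evaluated the algorithm experimentally. Two questions of [8] are not addressed here: obtaining $O(y^*)$ backward edges with at most $x^*$ outliers, and handling directed graphs that are not tournaments.
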